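# HONE: High-Precision In-Weight Computation from Imprecise Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructed networks can evaluate arithmetic to many digits, but their guarantees assume weights about as accurate as the answer. We show that reusing layers removes this requirement. Fix finitely many linear layers and one normalized MLP block, subject to a nondegeneracy condition. Our method, **HONE** (**H**igher-**O**rder **N**eutralization of **E**rrors), changes no weight and only chooses the order in which these layers are applied. We prove that there is a constant $\delta>0$ such that every bounded arithmetic circuit of size $S$ can be evaluated to error $\varepsilon$ with $\mathrm{poly}(S,\log(1/\varepsilon))$ layer applications, and *the same order works for every $\delta$-perturbation* of the weights and activation function. The tolerance is independent of the circuit and of $\varepsilon$. For programs that fit in the layer width, the overhead per operation is polylogarithmic. The main ingredient is a fixed substitution that doubles the number of correct digits in a set of unknown matrices, up to a common change of basis. It also gives a calibration-free form of Solovay–Kitaev compilation.

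## 1 Introduction

In-weight computation places numerical programs inside ordinary neural layers. QUILL (Anonymous, 2027) shows how accurate this can be: it compiles bounded arithmetic circuits using $O(\log(\kappa/\varepsilon))$ neurons per multiplication, where $\kappa$ measures error amplification. It also reports that gradient training stalls more than ten orders of magnitude above the floating-point floor. Its remedy is to construct accurate weights directly.

This leaves a basic question: **must the weights be accurate for the computation to be accurate?** Weights that have been learned, fine-tuned, or programmed into analog hardware carry errors that the designer does not know. If those errors bound the attainable precision, then every further digit must be paid for in training or fabrication.

The first obstacle is that no part of the network can be trusted. Finite differences and iterative refinement improve a nonlinear module by using exact linear combinations. When the linear layers are wrong too, even copying a value corrupts it. Any layer added to cancel an error brings its own.

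The second obstacle is that nonlinear errors have infinitely many degrees of freedom. A slightly wrong activation function is not described by a finite list of calibration constants.

HONE overcomes both by using the fact that a reused layer repeats its error. We arrange for each error to occur in many coordinate frames, so that its first-order contributions cancel, and then apply the construction to its own output.

Our contributions are:

- **High-precision primitives (Section 3).** Imprecise linear layers implement any prescribed linear map to $n$ bits in $\mathrm{poly}(n)$ steps, in one common basis (Theorem 3.1). An imprecise MLP block then supplies squaring and input loading at the same cost (Theorem 3.2).
- **A threshold theorem for real arithmetic (Section 4).** Below a fixed error level, the layers evaluate all bounded arithmetic circuits to arbitrary precision (Theorem 4.1, Corollary 4.1.1).
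- **Limits (Section 5).** The result fails if errors vary between calls or are small only in $C^1$. The cost of $n$-bit linear correction is at least linear in $n$.

## 2 Related Work

**Constructive neural arithmetic.** Yarotsky (2017) and QUILL approximate multiplication at logarithmic cost with specified weights. Lin et al. (2017) extract products from a Taylor coefficient of a smooth activation, and we use this idea in Theorem 3.2. Fixed recurrent ReLU networks can simulate Turing machines (Bournez et al., 2026, following Siegelmann & Sontag, 1995) and gain accuracy by running longer (Abadie et al., 2026). These constructions rely on exact linear relations among weights. Iteration alone does not repair weight errors: Kolawole et al. (2026) observe perturbed equilibrium models converging to degraded answers.

**Reliable computation from unreliable parts.** Von Neumann (1956) restores discrete signals by redundancy. Fresh analog noise limits bounded recurrent systems to finite-state behavior (Maass & Orponen, 1998). The golden ratio encoder achieves exponentially accurate digitization with imprecise components, while keeping exact addition (Daubechies et al., 2010). We compute on real values and allow errors in every linear layer.

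**Self-correcting sequences.** The closest techniques come from quantum control. Viola & Knill (2003) average errors along Euler cycles of finite groups. Brown et al. (2004) and Khodjasteh et al. (2010) reach arbitrary order under structural assumptions on the controls. Sardharwalla et al. (2016) invert an unknown gate using exact Pauli gates. Bouland & Giurgică-Tiron (2021) find words in inexact Pauli gates that equal the identity to second order, and use them to compile with a *known* gate set.

We borrow Euler cycles and recursion from this work. Our new step corrects all generators of a dense group at once, with independent unknown errors and no exact gate. It combines Fox's (1953) calculus with an integral form of Weil's (1964) rigidity criterion.

## 3 Constructing High-Precision Primitives

### 3.1 Libraries and schedules

**Library.** A library of width $k\ge3$ consists of:

- invertible $k\times k$ matrices $A_1,\dots,A_m$;
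- a smooth block $F:S^{k-1}\times[-1,1]\to\mathbb R^k$;
- a smooth readout $Y:S^{k-1}\to\mathbb R$;
- a unit initial state.

Its layers act by

$$h\leftarrow A_ih\qquad\text{or}\qquad h\leftarrow F(h/\|h\|,u). \tag{1}$$

The main example is a normalized MLP, $F(h,u)=V\tanh(Wh+wu+b)$.

**Schedule.** A schedule is a fixed list of layers, and hence a feedforward network with shared weights. On input $x\in[-1,1]^d$, each block call receives a prescribed token $u$ of the form $0$, $\pm2^{-j}$, or $\pm2^{-j}x_i$, with $j\ge0$. The readout is recorded at three marked positions, giving $y_1,y_2,y_3$. The output is

$$\widehat y=\frac{y_1-y_2}{y_3-y_2}. \tag{2}$$

This ratio removes the unknown offset and gain of the readout. Apart from it, the only arithmetic outside the layers consists of sign changes and exponent shifts of inputs.

**Perturbation.** A $\delta$-perturbation changes each matrix and the initial state by at most $\delta$, and changes $F$ and $Y$ by at most $\delta$ in $C^3$. The same perturbed layer is used at every call. This covers small errors in all weights and in the block's biases, including entries that should be zero. It also covers smooth errors in the activation function.

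**Nondegeneracy.** We assume:

- **(N1)** Positive multiples of products of the $A_i$ are dense in $GL_k(\mathbb R)$.
- **(N2)** At some point $(p,0)$, three conditions hold. The vector $F$ and its derivatives along the sphere span $\mathbb R^k$. Along some great circle through $p$, the vectors $F,F',F''$ are independent. The vector $\partial_uF$ is not a multiple of $F$.
- **(N3)** $Y$ is not constant.

Condition (N2) says that the block locally preserves information, bends some line, and responds to its token. It holds for almost every tanh block with at least $k$ neurons. For independent Gaussian matrices, (N1) holds with probability tending to one as $m$ grows (Appendix D).

### 3.2 Linear layers correct themselves

Conjugating every matrix by the same $G$ conjugates every product. No schedule can detect this change of basis. All other errors can be removed, apart from a positive scale that normalization discards.

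**Theorem 3.1 (Linear self-correction).** *Assume (N1) and fix $\eta>0$. There are $\delta,C>0$ such that each $\delta$-perturbation determines a matrix $G$, with $\|G-I\|\le\eta$, for which the following holds. For every $n\ge1$ and every $P$ with $\|P\|,\|P^{-1}\|\le2^n$, some word of at most $Cn^C$ linear layers has perturbed product*

$$\lambda\,GP(I+\Delta)G^{-1},\qquad \lambda>0,\quad\|\Delta\|\le2^{-n}. \tag{3}$$

*The word does not depend on the perturbation.*

The proof, in Appendix A, builds one substitution on the generators of a dense arithmetic group. Each application multiplies word length by at most a constant and squares the error. The same argument applies to the standard single-qubit gates.

**Corollary 3.1.1 (Calibration-free compilation).** *Let $\mathsf H,\mathsf T$ be the Hadamard and $\pi/8$ gates. There are a fixed neighborhood of $(\mathsf H,\mathsf T)$ and, for each $\varepsilon$, two inverse-free words of length $\mathrm{polylog}(1/\varepsilon)$ with the following property. On any unitary pair in that neighborhood, the words equal $G\mathsf HG^{-1}$ and $G\mathsf TG^{-1}$ within $\varepsilon$, up to phases. The unitary $G$ depends only on the pair.*

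### 3.3 An imprecise block yields precise arithmetic

Define *registers* $z\in\mathbb R^{k-1}$ by requiring $G^{-1}h$ to be a positive multiple of $(1,z)$. They are ordinary activations, viewed in the basis selected by the errors.

**Theorem 3.2 (Nonlinear self-correction).** *For a nondegenerate library, there are $\delta,C>0$ such that each map below is carried out within $2^{-n}$, on $\|z\|_\infty\le32$, by a fixed schedule of length at most $Cn^C$:*

1. *any affine map of $z$ with coefficients bounded by $32$;*
2. $z_2\leftarrow z_2+a\,z_1^2$;
3. *$z_2\leftarrow z_2+a'u$, for a prescribed $u\in\{1,x_1,\dots,x_d\}$.*

*This holds for every $\delta$-perturbation. The constants $a,a'\in[3/4,5/4]$ depend only on the perturbation.*

The construction alternates two operations. Shrinking the state suppresses the high-order terms of the block. Averaging over coordinate frames cancels all remaining terms except the desired one. Appendix B gives the proof.

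## 4 Composing Primitives into Large Computations

### 4.1 Register programs

A *program* acts on $r$ registers, initially zero, by instructions

$$z_i\leftarrow\alpha z_j+\beta z_l+\gamma,\qquad z_i\leftarrow z_jz_l,\qquad z_i\leftarrow x_j,$$

where $|\alpha|,|\beta|,|\gamma|\le2$. Its value $f(x)$ is the final content of $z_1$. It is *bounded* if all registers remain in $[-1,1]$ for $x\in[-1,1]^d$.

It has *amplification* $\kappa\ge1$ if errors of size $\eta\le1/\kappa$, added to all registers initially and after each instruction, change every intermediate value by at most $\kappa\eta$. A bounded program of length $S$ always admits $\kappa=5^{S+1}$.

**Theorem 4.1 (Threshold theorem).** *For every nondegenerate library there are $\delta,C>0$ with the following property. Take any bounded program of length $S$ and amplification $\kappa$ on at most $k-10$ registers, and any $\varepsilon\in(0,1/2]$. There is a schedule of length at most*

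$$C\,S\log_2^C(\kappa/\varepsilon) \tag{4}$$

*such that $|\widehat y-f(x)|\le\varepsilon$ for every $x\in[-1,1]^d$ and every $\delta$-perturbation. The conclusion persists if each layer output and readout is rounded to $C\log_2^C(\kappa/\varepsilon)$ significant bits.*

### 4.2 General arithmetic circuits

Large circuits need not fit in the registers. Packing their intermediate values removes that restriction.

**Corollary 4.1.1 (One tolerance for all circuits).** *There is an absolute constant $k_0$ such that every nondegenerate library of width at least $k_0$ has a tolerance $\delta>0$ with the following property. Every size-$S$ arithmetic circuit of fan-in two, with constants and gate values in $[-1,1]$, is evaluated within $\varepsilon$ by a schedule of length $\mathrm{poly}(S,\log(1/\varepsilon))$, simultaneously for all $\delta$-perturbations.*

Both proofs appear in Appendix C.

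### 4.3 Consequences for training

The successful parameters contain a ball whose radius does not shrink with $\varepsilon$. An optimizer that enters this ball has finished the work for every precision and every circuit. Alternatively, any frozen nondegenerate library can serve as the center of the ball. Its schedules survive all later updates that remain within $\delta$.

## 5 Limits of Self-Correction

**Proposition 5.1.** *Fix a nondegenerate library and a small $\delta>0$. Suppose a schedule computes $x^2$ within $\varepsilon$ on $[-1,1]$.*

1. *If it tolerates a different $\delta$-perturbation at each call, then $\varepsilon=\Omega(\delta)$.*
2. *If it tolerates every shared perturbation of $F$ of size $\delta$ in $C^1$, then $\varepsilon=\Omega(\delta)$.*

*Moreover, for a fixed nonscalar $P$, any word satisfying (3) for all $\delta$-perturbations has length $\Omega(n)$.*

Thus both weight sharing and smoothness beyond $C^1$ are needed in this model. Appendix D gives the proof.

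## 6 Discussion

The accuracy of an in-weight computation need not be limited by the accuracy of its weights. Layers specified to a fixed number of digits can deliver arbitrarily many, at a cost polynomial in the number requested.

These are asymptotic results, and we report no experiments. The proofs give a very small tolerance and a large exponent, both depending on the library. They do not show that BF16 errors lie below the threshold. Activations still need high precision, and the linear layers must be linear and bias-free. Practical constants, and libraries consisting only of nonlinear residual blocks, remain open.

## References

- V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
- Anonymous. QUILL: In-weight computation with MLPs. Submitted to ICLR 2027.
- A. Bouland, T. Giurgică-Tiron. Efficient universal quantum compilation: An inverse-free Solovay–Kitaev algorithm. arXiv:2112.02040, 2021.
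- O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
- K. R. Brown, A. Harrow, I. Chuang. Arbitrarily accurate composite pulse sequences. *Phys. Rev. A* 70, 2004.
- K. S. Brown. *Cohomology of Groups*. Springer, 1982.
- I. Daubechies, C. S. Güntürk, Y. Wang, Ö. Yılmaz. The golden ratio encoder. *IEEE Trans. Inf. Theory* 56, 2010.
- R. Fox. Free differential calculus I. *Ann. Math.* 57, 1953.
- K. Khodjasteh, D. Lidar, L. Viola. Arbitrarily accurate dynamical control in open quantum systems. *Phys. Rev. Lett.* 104, 2010.
- S. Kolawole et al. A tilted bowl is not a slippery slope: Compressing looped models. arXiv:2609.39277, 2026.
- H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.
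- W. Maass, P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Comput.* 10, 1998.
- I. Sardharwalla, T. Cubitt, A. Harrow, N. Linden. Universal refocusing of systematic quantum noise. arXiv:1602.07963, 2016.
- H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS* 50, 1995.
- L. Viola, E. Knill. Robust dynamical decoupling of quantum systems with bounded controls. *Phys. Rev. Lett.* 90, 2003.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- A. Weil. Remarks on the cohomology of groups. *Ann. Math.* 80, 1964.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## A Linear Self-Correction

Coordinates are indexed by $0,\dots,k-1$. Write $E_{ij}$ for the matrix units and $e_{ij}(t)=I+tE_{ij}$ for $i\ne j$. Standard facts about group homology are taken from Brown (1982).

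For an invertible $P$, let $\langle P\rangle$ be the operator $\Delta\mapsto P^{-1}\Delta P$ on traceless matrices. Then $\langle bP\rangle=\langle P\rangle\langle b\rangle$. For a matrix group $\Gamma$, possibly taken modulo scalars, let $\mathcal A$ be the integer span of these operators. It is a $\Gamma$-module under $g\cdot\Lambda=\Lambda\langle g\rangle$.

### A.1 A substitution that squares the error

**Lemma A.1.** *Let a finite set $\mathcal B$ generate $\Gamma$ as a semigroup. Suppose that*

$$H_0(\Gamma,\mathcal A)=H_1(\Gamma,\mathcal A)=0,$$

*and that some finite subgroup $K$ satisfies $\sum_{g\in K}\langle g\rangle=0$. Then there are words $\sigma(b)$ in $\mathcal B$ with the following property. If each letter $b$ is replaced by a scalar multiple of $b(I+\Delta_b)$, where $\|\Delta_b\|\le\delta$ and $\delta$ is small, then $\sigma(b)$ evaluates to a scalar multiple of*

$$(I+X)\,b\,(I+O(\delta^2))\,(I+X)^{-1}.$$

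*The matrix $X=O(\delta)$ is the same for all $b$.*

*Proof.* Absorb scalars so that each $\Delta_b$ is traceless. Consider the directed Cayley graph, with an edge $P\to bP$ for every $P\in\Gamma$ and $b\in\mathcal B$. Give a finitely supported integer flow $\phi$ the *weight*

$$w(b)=\sum_P\phi(P,b)\langle P\rangle,\qquad w\in\mathcal A^{\mathcal B}.$$

A word with product $P$ is a path from $I$ to $P$. Expanding its perturbed product gives, up to a scalar,

$$P\Big(I+\sum_bw(b)\Delta_b+O(\delta^2)\Big). \tag{A.1}$$

*Choosing the weight.* Put $\partial w=\sum_bw(b)(\langle b\rangle-1)$. The graph is connected, and $\Gamma$ acts freely on it by right multiplication. Its edge and vertex modules therefore begin a free resolution of $\mathbb Z$. Tensor this resolution with $\mathcal A$. Since $\mathcal A$ is generated by $1$ as a $\Gamma$-module,

$$H_0=\operatorname{coker}\partial,\qquad H_1=\ker\partial\,/\,\{\text{weights of integer circulations}\}.$$

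As $H_0=0$, there is $\gamma$ with $\partial\gamma=1$. Fix $b$. Both $(\langle b\rangle-1)\gamma$ and the weight of the single edge $I\to b$ have boundary $\langle b\rangle-1$. As $H_1=0$, some integer unit flow $\phi$ from $I$ to $b$ has weight $(\langle b\rangle-1)\gamma$.

*Turning the flow into a word.* The flow may be negative or disconnected. The graph is strongly connected, so there is a closed directed walk that visits all of $K$ and uses every edge in the support of $\phi$. Sum its right translates by $K$. This circulation has weight zero, because $\langle Pg\rangle=\langle g\rangle\langle P\rangle$. Its support is connected, because the translate by $g$ meets the original walk at $g$.

Add a large multiple of this circulation to $\phi$. The result is nonnegative, has connected support, and has the same weight. An Euler trail from $I$ to $b$ defines $\sigma(b)$.

Put $X=\sum_c\gamma(c)\Delta_c$. Then (A.1) equals $b+Xb-bX+O(\delta^2)$, as required. ∎

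### A.2 A group satisfying the hypotheses

Let $\mathcal R=\mathbb Z[1/(2k)]$ and $\Gamma=GL_k(\mathcal R)$. Let $\mathcal B$ consist of all $e_{ij}(\pm1)$ and all scalings of one coordinate by $-1$ or $q^{\pm1}$, for primes $q\mid2k$. Since $\mathcal R$ is Euclidean, $\mathcal B$ generates $\Gamma$. By Schur's lemma, the signed permutation matrices serve as $K$.

Rigidity of such groups is classical. We prove the integral statement that we need.

**Lemma A.2.** *For this group, $H_0(\Gamma,\mathcal A)=H_1(\Gamma,\mathcal A)=0$.*

*Proof.* Put $\mathfrak g=\mathfrak{sl}_k(\mathcal R)$. We have

$$\langle e_{ij}(-t)\rangle-\langle e_{ij}(t)\rangle=2t\operatorname{ad}E_{ij}\qquad(t\in\mathcal R).$$

Modulo any prime not dividing $2k$, the Lie algebra $\mathfrak g$ is absolutely simple. By Burnside's theorem, products of the $\operatorname{ad}E_{ij}$ span all its endomorphisms modulo that prime. Nakayama's lemma gives $\mathcal A=\operatorname{End}_{\mathcal R}(\mathfrak g)$.

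The trace form identifies $\mathfrak g$ with its dual. Thus $\mathcal A$ is a direct sum of copies of $\mathfrak g$ under conjugation, and it suffices to treat $\mathfrak g$.

*Degree zero.* For distinct $i,j,l$, conjugation by $e_{ij}(1)$ changes $E_{jj}-E_{ll}$ by $E_{ij}$. It changes $E_{ji}$ by $E_{ii}-E_{jj}-E_{ij}$. These differences span $\mathfrak g$, so $H_0=0$.

*Degree one.* For every injective $\mathcal R$-module $J$,

$$\operatorname{Hom}_{\mathcal R}(H_1(\Gamma,\mathfrak g),J)=H^1(\Gamma,\mathfrak g\otimes J).$$

It suffices to show that the right side vanishes. A cocycle $c$ defines a homomorphism $\rho(g)=(I+c(g))g$ over the ring $\mathcal R\oplus J$, where $J^2=0$. We show that $\rho$ is conjugate to the inclusion.

Let $s_l$ flip the sign of coordinate $l$. These matrices generate a group of order invertible in $\mathcal R$. By averaging, we may assume that $\rho$ fixes them.

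Write $\rho(e_{ij}(t))=e_{ij}(t)+Z$. For $l\notin\{i,j\}$, commutation with $s_l$ removes the off-diagonal entries of $Z$ in row and column $l$. The relation $s_ie_{ij}(t)s_i=e_{ij}(t)^{-1}$ removes $Z_{ll}$. Hence $Z$ is supported on the $\{i,j\}$ block.

Write similarly $\rho(e_{il}(1))=e_{il}(1)+Z'$. These two elementary matrices commute, so

$$[Z,E_{il}]+t[E_{ij},Z']=0.$$

Column $l$ gives $Z_{ii}=Z_{ji}=0$. Row $l$ of the corresponding relation with $e_{lj}(1)$ gives $Z_{jj}=0$. The remaining entry is additive in $t$, hence $\mathcal R$-linear. Therefore

$$\rho(e_{ij}(t))=e_{ij}\big(t(1+\beta_{ij})\big),\qquad\beta_{ij}\in J.$$

The group commutator of $e_{ij}(1)$ and $e_{jl}(1)$ is $e_{il}(1)$. This gives $\beta_{il}=\beta_{ij}+\beta_{jl}$ for distinct indices, so $\beta_{ij}=v_i-v_j$ for some $v_i$, which we may take to sum to zero. After a diagonal conjugation, $\rho$ fixes every elementary matrix and hence $SL_k(\mathcal R)$.

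This subgroup is normal, so every $c(g)$ commutes with it. Thus $c(g)$ is scalar and traceless, and must vanish. ∎

### A.3 Proof of Theorem 3.1

Fix a small $\delta_0$. By (N1), each $b\in\mathcal B$ is approximated by a positive multiple of a fixed word in the $A_i$. Choose these words, and then $\delta$, so that every perturbed word has relative error at most $\delta_0$.

Apply Lemma A.1 repeatedly. Up to positive scalars, $\sigma^j(b)$ evaluates to $G_jb(I+O(\delta_j))G_j^{-1}$, where

$$\delta_{j+1}=C\delta_j^2,\qquad G_{j+1}=G_j(I+O(\delta_j)),\qquad G_0=I.$$

For small $\delta_0$, we have $\delta_j\le2^{-2^j}$ and $G_j\to G$. Moreover $\|G-I\|\le\eta$ and $\|G_j-G\|=O(\delta_j)$. We may therefore replace $G_j$ by $G$. The word $\sigma^j(b)$ has length at most $L^j$ for a constant $L$.

Scale $P$ to have determinant $\pm1$. Gaussian elimination with pivoting writes it as a sign matrix times $O(1)$ elementary matrices, with parameters of size $2^{O(n)}$. Round these parameters to $O(n)$ binary digits. Conjugation by a coordinate scaling doubles or halves an elementary parameter. Horner's rule thus expresses the rounded product as a word of length $O(n)$ in $\mathcal B$.

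Errors in its letters are amplified by at most $2^{O(n)}$. Replace each letter $b$ by $\sigma^j(b)$, with $2^j$ a sufficiently large multiple of $n$. This gives (3) with length $O(n^{1+\log_2L})$. ∎

### A.4 Proof of Corollary 3.1.1

Modulo phases, $\mathsf H$ and $\mathsf T$ have finite order and generate a group $\Gamma\subset SO(3)$. It is also generated by the octahedral group $O$ and a dihedral group $D$ of order $16$. Their intersection has order $8$ and contains the Klein group $K$ of diagonal rotations, whose elements sum to zero.

First, $1/2\in\mathcal A$. The scalars in $\mathcal A$ form a subring $\mathcal O\subset\mathbb Z[1/\sqrt2]$. Summing conjugates over $O$ shows that it contains $8\operatorname{tr}g$ for every $g\in\Gamma$. Let $g$ be a product of $\pi/4$ rotations about two coordinate axes. Then $\operatorname{tr}g^n$ is a monic integer polynomial of degree $n$ in $\sqrt2-1/2$, so these traces are $2$-adically unbounded. Hence $\mathcal O[\sqrt2]=\mathbb Z[1/\sqrt2]$. Thus $1/2$ is integral over $\mathcal O$, which forces $1/2\in\mathcal O$.

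It follows that all homology of $K$ with coefficients in $\mathcal A$ vanishes. Such vanishing passes from a normal subgroup to the whole group, so it holds for $O$, $O\cap D$, and $D$. Mayer–Vietoris gives it for $O*_{O\cap D}D$. The homology of this amalgam surjects onto that of its quotient $\Gamma$ in degrees zero and one.

Now iterate Lemma A.1 as in A.3. For unitary gates, the first-order errors and $X$ are skew-Hermitian. Conjugating by $e^X$ keeps $G$ unitary. ∎

## B Nonlinear Self-Correction

We work in the coordinates $G^{-1}h$. Taking $\eta$ and $\delta$ small keeps the block, readout, and initial state as close to their nominal versions as desired. We first assume that linear maps are exact, and remove this assumption in B.3.

Linear maps act on $z$ by projective transformations. A *frame* $P$ is such a transformation whose denominator is positive on $[-2,2]^{k-1}$, together with a sign $s$ for the token. It pulls back a vector field by

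$$P^*V(z,u)=DP(z)^{-1}V(Pz,su).$$

### B.1 Isolating one monomial

Let $\mathcal V$ be the space of vector fields whose components lie in $\operatorname{span}\{1,z_i,z_iz_j,u\}$. Fix $M=z_1^2\partial_2$ or $M=u\,\partial_2$. Let $\Pi$ be the projection onto $M$ in the monomial basis.

**Lemma B.1.** *There are finitely many frames, with repetitions allowed, such that $\sum_iP_i^*=c\,\Pi$ on $\mathcal V$ for some $c>0$.*

*Proof.* Let $D$ scale each $z_i$ by a generic integer power of two and negate $u$. Then $D^*$ is diagonal on $\mathcal V$ with rational eigenvalues, and the eigenvalue of $M$ is simple. Some integer polynomial in $D^*$ therefore equals $c\Pi$ with $c>0$. We must eliminate its negative coefficients.

Let $K$ be the group of signed permutations of $z$. Its element $-I$ negates the constant, quadratic, and token terms. Schur's lemma handles the linear terms, giving

$$\sum_{g\in K}g^*=|K|\,\pi,$$

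where $\pi$ takes the trace part, a multiple of the dilation field $\mathsf e=\sum_iz_i\partial_i$. Since $\pi D^*=\pi$, we can replace each term $-(D^l)^*$ by $\sum_{g\ne I}g^*(D^l)^*$ at the cost of adding $|K|\pi$.

It remains to find frames whose pullbacks of $\mathsf e$ sum to $-\mathsf e$. Composing their sum with $\sum_gg^*$ will then cancel each added term.

The field $\mathsf e$ is induced by the matrix $-E_{00}$, modulo scalars. For each $i\ge1$ and each sign, set

$$\xi=e_0\pm\tfrac14e_i,\qquad o=(1-\theta)e_0\pm4\theta e_i,\qquad\theta=\frac{2k-1}{2k}.$$

Since $\xi^To=1$, there is an invertible $P$ with zeroth row $\xi^T$ and $Po=e_0$. It is a frame, and $P^{-1}E_{00}P=o\xi^T$. Summing over $i$ and the sign gives

$$2(k-1)(1-\theta)E_{00}+2\theta(I-E_{00})=2\theta I-E_{00}.$$

Modulo scalars this is $-E_{00}$, as needed. ∎

### B.2 The refinement step

Norms are taken on $\|z\|_\infty\le1$, $|u|\le1$, unless another domain is stated.

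**Lemma B.2.** *Fix $B$. Suppose $g(z,u)=z+tX(z,u)$, where $\|X\|_{C^3}\le B$ and $t>0$ is sufficiently small. Let $a$ be the Taylor coefficient of $M$ in $X$ at the origin. Choose a power of two $\zeta\in[t^{1/4},2t^{1/4}]$. A fixed number of calls to $g$ and linear maps produces*

$$g'(z,u)=z+t'\big(aM+O_{C^3}(\zeta)\big),\qquad t'=ct\zeta.$$

*The calls depend on $t$ but not on $X$.*

*Proof.* Put $g_\zeta(z,u)=\zeta^{-1}g(\zeta z,\zeta^2u)$. On any fixed bounded set of $z$, Taylor's theorem gives

$$g_\zeta=z+V+W,\qquad V\in\mathcal V,\quad\|V\|=O(t/\zeta),\quad\|W\|_{C^3}=O(t\zeta^2).$$

Here $V$ consists of the rescaled constant, linear, quadratic, and token terms, so $\Pi V=at\zeta M$.

Let $g'$ be the composition of the maps $z\mapsto P_i^{-1}g_\zeta(P_iz,s_iu)$ over the frames of Lemma B.1. Each moves points by $O(t/\zeta)$, so the composition is defined on the unit cube.

When $W=0$, it depends smoothly on $z$, $u$, and the coefficients of $V$. Expanding in those coefficients gives

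$$z+\sum_iP_i^*V+O_{C^3}(t^2/\zeta^2).$$

Restoring $W$ changes this by $O(\|W\|_{C^3})$ in $C^3$. To see this, write factor $i$ as $f_i+r_i$, where $f_i$ is its smooth version with $W=0$ and $\|r_i\|_{C^3}=O(\|W\|_{C^3})$. The partial compositions with and without $W$ satisfy

$$\varphi_i-\varphi_i^0=\big(f_i\circ\varphi_{i-1}-f_i\circ\varphi_{i-1}^0\big)+r_i\circ\varphi_{i-1}.$$

The $f_i$ have bounded fourth derivatives, so the claim follows by induction.

Thus $g'=z+cat\zeta M+O_{C^3}(t^2/\zeta^2+t\zeta^2)$. The error is $O(t^{3/2})=O(t'\zeta)$. ∎

### B.3 Proof of Theorem 3.2

**Initialization.** By the first part of (N2), fixed linear maps before and after the nominal block put it in the form

$$g(z,u)=z+Q(z)+uv+O\big(\|z\|^3+\|z\||u|+u^2\big),$$

with $Q$ quadratic. The other parts give a vector $w$ with $w,Q(w)$ independent, and give $v\ne0$. For squaring, choose a basis beginning with $w,Q(w)$. For loading, choose a basis whose second vector is $v$. In either case, the coefficient of $M$ is one.

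For a small power of two $t_0$, put $g_0=t_0^{-1}g(t_0z,t_0^2u)$. Choose $\eta$ and $\delta$ after $t_0$, so that the perturbation of $g$ is at most $t_0^3$ in $C^3$. Then, for every perturbation,

$$g_0=z+t_0\big(Q+uv+O_{C^3}(t_0)\big).$$

**Iteration.** Apply Lemma B.2 repeatedly, with $B$ fixed independently of $t_0$. Since $t_{j+1}=\Theta(t_j^{5/4})$, the sequences $t_j$ and $\zeta_j$ decay doubly exponentially. The coefficients satisfy $a_{j+1}=a_j+O(\zeta_j)$. For small $t_0$, the bound $B$ is preserved and $a_j$ converges to some $a\in[3/4,5/4]$. Consequently

$$g_j=z+t_j\big(aM+O(t_j^{1/5})\big).$$

Conjugate by the scaling $z_2\mapsto t_jz_2$. As $M$ does not depend on $z_2$, the result is $z+aM+O(t_j^{1/5})$. A further fixed diagonal scaling that preserves $M$ extends the domain to $\|z\|_\infty\le32$.

Error $2^{-n}$ is reached at $j=O(\log(n+1))$. This uses $\mathrm{poly}(n)$ block calls and linear maps, each linear map having condition number $2^{O(n)}$. Tokens are only negated and scaled by powers of two. Squaring uses the token zero.

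An affine map of $z$ is a linear map of $(1,z)$. If it is singular, approximate it by one with condition number $2^{O(n)}$.

**Removing exact linear maps.** Each operation above is $2^{O(n)}$-Lipschitz on directions near its intended argument. For block calls this holds because all arguments lie near $(p,0)$, where $F\ne0$. A composition of $\ell=\mathrm{poly}(n)$ operations therefore tolerates errors $2^{-O(n\ell)}$ in each. Theorem 3.1 supplies every linear map to that accuracy with $\mathrm{poly}(n)$ layers. ∎

## C Compilation

### C.1 Proof of Theorem 4.1

Take $n$ to be a sufficiently large multiple of $\log_2(\kappa/\varepsilon)$. A fixed linear map brings the initial state into the unit cube, and an affine map clears the registers. Coordinate permutations let the primitives act on any registers.

**Removing the unknown gains.** Polarization gives

$$a\,yy'=a\Big(\frac{y+y'}2\Big)^2-a\Big(\frac{y-y'}2\Big)^2.$$

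Taking $y'=1$ also gives multiplication by $a$. Compute $w=ayy'$ and iterate

$$s\leftarrow s+w-as$$

from $s=0$. The distance to $yy'$ contracts by $|1-a|\le1/4$ at each step. So $O(n)$ steps give the true product to $n$ bits.

To load an input, first obtain $w=a'x_i$ and $\alpha=a'$. Then iterate $s\leftarrow s+w-\alpha s$, using the product just constructed. This converges to $x_i$ at the same rate.

These routines need fewer than ten scratch registers, which are cleared before use. All values stay below $32$ when the program registers are bounded by $2$. Run the primitives at a sufficiently large multiple of $n$ bits. Each instruction then has error at most $2^{-n}$ in every register and costs $\mathrm{poly}(n)$ layers. By the definition of $\kappa$, the program registers stay in $[-2,2]$ and the final error is at most $\kappa2^{-n}$.

**Readout.** By (N3), $Y$ has a nonzero derivative in some direction at some point. A fixed invertible linear map sends the origin and the $z_1$ axis to that point and direction. Along this axis, the perturbed readout is a function $\psi$ with $|\psi'(0)|$ bounded below and $|\psi''|$ bounded above, uniformly in the perturbation.

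Put $\tau=2^{-n/2}$. Successively set the registers to $(\tau z_1,0,\dots,0)$, to zero, and to $(\tau,0,\dots,0)$. Each time, apply the fixed map, record the readout, and undo the map. Taylor's theorem gives

$$\widehat y=f(x)+O\big(\kappa2^{-n}+\tau+2^{-n}/\tau\big).$$

This is within $\varepsilon$ of $f(x)$.

**Rounding.** Each instruction uses $\mathrm{poly}(n)$ physical layers. Each layer has a constant Lipschitz bound on directions near the trajectory. Relative rounding errors $2^{-\mathrm{poly}(n)}$ therefore fit in the same error budget. ∎

### C.2 Proof of Corollary 4.1.1

It suffices to approximate the circuit by a bounded program of polynomial length on a constant number of registers. Its $\log\kappa$ is then polynomial too. Values bounded by an absolute constant can be rescaled into $[-1,1]$.

**Absolute values.** We may temporarily allow the instruction $z\leftarrow|z|$. Start from $s=z/2$ and iterate $s\leftarrow s(3-s^2)/2$. After $O(N)$ steps, $zs$ is within $2^{-N}$ of $|z|$, uniformly on $[-2,2]$. Errors grow at most exponentially in program length, so removing these instructions has polynomial cost.

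We thus have minima and $\operatorname{cl}(t)=\min(1,\max(0,t))$. Repeated doubling and clipping computes $\operatorname{cl}(2^\mu t)$ with bounded values.

**Boolean evaluation.** For some $n=O(S+\log(1/\varepsilon))$, a polynomial-size Boolean circuit evaluates the arithmetic circuit within $\varepsilon/4$ from inputs accurate to $2^{3-n}$. Following Siegelmann & Sontag (1995), store its bits in two stacks, with operations

$$\text{push: }q\leftarrow\frac{q+2b+1}4,\qquad\text{top: }b=\operatorname{cl}(4q-2),\qquad\text{pop: }q\leftarrow\operatorname{cl}(4q-2b-1).$$

A fixed sequence of these operations and clipped Boolean gates evaluates it with quadratic overhead. Horner's rule converts the output bits to a number, which we clip to $[-1,1]$.

**Digitizing real inputs.** Bit extraction fails near cell boundaries. We use shifted grids, a standard remedy (see Lu et al., 2021). For each $j=0,\dots,d$, set $w=1$ and process every input, starting from

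$$y=\frac{x_i+1}4+\frac{j\,2^{-n}}{d+1}.$$

Repeat the following $n$ times, pushing each $b$:

$$b=\operatorname{cl}\big(2^\mu(y-\tfrac12)\big),\qquad w\leftarrow\min\big\{w,\operatorname{cl}(2^\mu|y-\tfrac12|-1)\big\},\qquad y\leftarrow\operatorname{cl}(2y-b).$$

If the final $w$ is positive, all extracted bits are exact. If every starting value is at least $2^{1-\mu}$ from $2^{-n}\mathbb Z$, then $w=1$. Choose $2^{2-\mu}<2^{-n}/(d+1)$. Each input violates the distance condition for at most one $j$, so some round has $w=1$.

In each round, evaluate the Boolean circuit to obtain $v$, and update an output register by $o\leftarrow(1-w)o+wv$. Clipping keeps all values bounded in every round. From the first round with $w=1$ onward, $o$ is a convex combination of accurate values. ∎

## D Genericity and Lower Bounds

**Nondegeneracy.** Fix $p$ and a great circle through it. Each condition in (N2) says that a sum of squared minors is nonzero, and each such sum is analytic in the tanh block's parameters. It suffices to satisfy the conditions separately.

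For the first, take $V=I$, $b=0$, and $W$ a small multiple of $I$. For the second, use three neurons whose values along the circle are a nonzero constant, $\tanh(\sin s)$, and $\tanh(\cos s-1)$. For the third, use a constant neuron and $\tanh u$. Thus (N2) holds almost everywhere.

The set $\mathcal B$ of A.2 satisfies (N1). By Theorem 3.1, so does every sufficiently small perturbation of it. As $m\to\infty$, a Gaussian sample contains a matrix near each member of $\mathcal B$ with probability tending to one.

**Proof of Proposition 5.1.** For (1), replace $F(h,u)$ by $F(h,(1-\tau)u)$ at exactly the calls that carry $x$. Here $\tau$ is a small constant multiple of $\delta$. The perturbed run on input $1$ equals the nominal run on $1-\tau$, so $2\varepsilon\ge\tau$.

For (2), let $J$ be the largest token exponent in the schedule. Take an odd smooth function $\chi$ supported in $1/2<|u|<1$, with $\chi(3/4)=1$. Put

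$$\varphi(u)=u+\tau\sum_{j=0}^J2^{-j}\chi(2^ju).$$

The summands have disjoint supports. Hence $F(h,\varphi(u))$ is within $O(\tau)$ of $F$ in $C^1$, uniformly in $J$. Constant tokens are unchanged. The perturbed run on $3/4$ equals the nominal run on $3/4+\tau$, and again $2\varepsilon\ge\tau$.

Finally, let a word $w$ of length $\ell$ satisfy (3). It is nonempty for large $n$, since $P$ is nonscalar. The polynomial

$$q=(\operatorname{tr}w)^k-\frac{(\operatorname{tr}P)^k}{\det P}\det w$$

has degree at most $k\ell$ in the matrix entries. By (3), $|q|\le C^\ell2^{-n}$ throughout the perturbation ball. When every layer equals $E_{00}$, we have $q=1$.

Restrict $q$ to the line joining this point to the nominal library. Chebyshev's extremal inequality bounds a degree-$D$ polynomial at a fixed point by $C_1^D$ times its maximum on a fixed interval. Thus $1\le C_2^\ell2^{-n}$, and $\ell=\Omega(n)$. ∎
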